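# THE PRICE OF PRIMAL OPTIMISM IN PRECONDITIONED NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Primal optimism is the guarantee that an online learner with hints $v_t$ for the comparator $\mathring u$ has regret about $\sqrt{\sum_t\|g_t\|^2\|v_t-\mathring u\|^2}$. We ask whether it survives when round $t$ is measured in the current norm of AdaGrad or Shampoo. We take gradients and domain in the unit ball and start the accumulators at the identity. The guarantee survives for a fixed hint. For moving hints, every algorithm loses a polynomial factor, which in high dimension is $\tilde\Theta(T^{1/6})$ for AdaGrad and $\tilde\Theta(T^{9/50})$ for Shampoo. We determine this factor up to logarithms for every tensor shape and every Kronecker preconditioner of fixed order whose exponents sum to at most one.

## 1 BACKGROUND AND GOALS

Adaptive optimizers learn a geometry while they run. This paper studies how that interacts with a changing guess about the location of the solution.

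We work in online linear optimization. A learner plays $z_t$ in a convex set $W$, receives a gradient $g_t$, and is judged by its regret

$$R_T(\mathring u)=\sum_{t=1}^T\langle g_t,z_t-\mathring u\rangle .$$

The paper *Primal Optimism in Online Optimization*, cited below as [PO], also gives the learner arbitrary hints $v_t\in W$. For bounded gradients and domain, it obtains

$$R_T(\mathring u)\le \tilde O\left(1+\sqrt{\sum_{t=1}^T\|g_t\|^2\|v_t-\mathring u\|^2}\right).\tag{1}$$

This extends results for $v_t=z_t$ (van Erven & Koolen, 2016; Cutkosky & Orabona, 2018). Logarithmic factors already appear for a constant hint (see Zhang et al., 2022). So (1) says that letting the hint move is almost free.

A separate line of work uses norms $\|x\|_t^2=\langle x,H_tx\rangle$, where the preconditioner $H_t$ grows with the observed gradients. Examples are AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) and Shampoo (Gupta et al., 2018); see Jiang et al. (2026) for recent matrix methods. For increasing norms, Cutkosky (2020) obtains regret with leading term

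$$\tilde O\left(\|\mathring u\|_T\sqrt{\sum_{t=1}^T\|g_t\|_{t,\star}^2}\right).\tag{2}$$

This is a bound for the constant hint $0$. The discussion in [PO] points to the success of Shampoo as a reason to take primal optimism beyond the Euclidean norm.

### 1.1 Our Goal: Primal Optimism in the Current Norm

The direct way to combine the two ideas is to evaluate each term of (1) in the norm of its own round:

$$V_T(\mathring u)=\sum_{t=1}^T\|g_t\|_{t,\star}^2\,\|v_t-\mathring u\|_t^2 .\tag{3}$$

This discounts hint errors in directions that have received little gradient. For example, suppose every gradient is $\pm e_1$ and every hint error is $e_2$. Then the sum in (1) is $T$, while AdaGrad's $V_T$ is $O(\sqrt T)$.

For a fixed hint, we show that regret $\tilde O(1+\sqrt{V_T(\mathring u)})$ is attainable. In our setting, this strengthens (2) by moving the comparator's norm inside the sum.

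For moving hints, the same bound is false. On the unit ball, the minimax regret with error budget $V\ge1$ is

$$\tilde\Theta\left(\sqrt{\min\{T,\ MV\}}\right)$$

for an explicit number $M$. For Shampoo on $d_1\times d_2$ matrices with $d_1\le d_2$,

$$M=\min\{d_2,\ d_1^{4/5}T^{1/5},\ T^{9/25}\}.$$

In high dimension, hints with $V_T=O(T^{16/25})$ can therefore leave every learner with the worst-case regret $\Omega(\sqrt T)$. We know of no earlier lower bound of this kind. On the upper side, the usual log-determinant argument (Hazan et al., 2007) gives $d_1d_2$ in place of $M$.

We also give an extension of (1) that does hold. If each hint error is measured in the *final* norm, moving hints cost only logarithmic factors.

### 1.2 When Soft Restarts Become Hard Restarts

[PO] interprets a change of hint as a soft restart, which re-centers the learner without the cost of starting over. Our results show where this interpretation stops.

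Suppose the hints form $S$ constant stretches, each responsible for error $V/S$. Starting over on each stretch costs about $S\sqrt{V/S}=\sqrt{SV}$. In the Euclidean norm, (1) removes the factor $\sqrt S$. In a preconditioned norm, we show that $\sqrt{SV}$ is optimal up to logarithms whenever $S\le\min\{M,V,T/V\}$.

### 1.3 Paper Organization

Section 1.4 defines the preconditioners and the number $M$. Section 2 gives examples and a consequence for strong convexity arguments. Section 3 explains the ideas informally. Section 4 proves the lower and upper bounds, using a matrix inequality from Appendix A. Section 5 discusses their scope.

### 1.4 Setting and Notation

The ambient space is $\mathbb R^{d_1}\otimes\cdots\otimes\mathbb R^{d_k}$, with Euclidean (Frobenius) norm $\|\cdot\|$. The domain $W$ is a nonempty closed convex subset of the unit ball. We assume $\|g_t\|\le1$, $v_t,\mathring u\in W$, and a known horizon $T\ge2$. A *stretch* is a maximal interval of rounds on which $v_t$ is constant. We write $x_{a:b}=\sum_{t=a}^b x_t$.

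For a tensor $g$, let $g^{(i)}$ be the $d_i\times d_i$ Gram matrix of its mode-$i$ unfolding. It is positive semidefinite with trace $\|g\|^2$. For a matrix, $g^{(1)}=gg^\top$ and $g^{(2)}=g^\top g$. Fix exponents $p_i\ge0$ with $0<P:=\sum_ip_i\le1$, and set

$$L_t^{(i)}=I+\sum_{r<t}g_r^{(i)},\qquad H_t=\bigotimes_{i=1}^k\big(L_t^{(i)}\big)^{p_i},\qquad \alpha_t=\|g_t\|_{t,\star}^2=\langle g_t,H_t^{-1}g_t\rangle .$$

All results and proofs also hold if any of the $g^{(i)}$ are replaced by their diagonals.

The map $x\mapsto x^p$ is operator monotone for $p\in[0,1]$, and tensor products preserve the order on positive semidefinite matrices. Hence

$$I\preceq H_t\preceq tI,\qquad H_t\preceq H_{t+1}\preceq2H_t .$$

In particular $\alpha_t\le 1$. Including $g_t$ in the preconditioner of round $t$ would change (3) by at most a factor of two.

For a given ordering of the $k$ modes, define

$$N_0=1,\qquad N_j=\min\left\{d_j,\ \big(N_{j-1}T^{p_j}\big)^{1/(1+p_j)}\right\}.\tag{4}$$

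By induction, $1\le N_j\le T$. **Let $M$ be the largest value of $N_k$ over all orderings of the modes.** When all dimensions are large,

$$M=T^{\,1-\prod_i(1+p_i)^{-1}}.$$

The order $k$ is fixed. The symbols $\tilde O$ and $\tilde\Theta$ hide constants and powers of $\log T$ that depend only on $k$. We often use the integral comparison

$$\sum_{t=1}^T\frac{x_t}{\delta+x_{1:t}}\le\log\left(1+\frac{x_{1:T}}\delta\right)\qquad(x_t\ge0,\ \delta>0).\tag{5}$$

## 2 APPLICATION: ADAGRAD, SHAMPOO AND STRONG CONVEXITY

Evaluating (4) gives the following values, where $d_1\le d_2$.

| Preconditioner | Exponents | $M$ | $\sqrt M$ in high dimension |
|---|---|---|---|
| AdaGrad, diagonal or full | $1/2$ | $\min\{d_1,T^{1/3}\}$ | $T^{1/6}$ |
| Second-moment matrix | $1$ | $\min\{d_1,T^{1/2}\}$ | $T^{1/4}$ |
| Shampoo | $1/4,\ 1/4$ | $\min\{d_2,\ d_1^{4/5}T^{1/5},\ T^{9/25}\}$ | $T^{9/50}$ |
| Shampoo with square roots | $1/2,\ 1/2$ | $\min\{d_2,\ d_1^{2/3}T^{1/3},\ T^{5/9}\}$ | $T^{5/18}$ |

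The main application in [PO] cancels the hint error against a negative quadratic term supplied by strong convexity. The corresponding step in a preconditioned norm needs a uniform bound on

$$R_T(\mathring u)-\frac\mu2V_T(\mathring u).\tag{6}$$

In the Euclidean norm, (1) bounds this by $\tilde O(1/\mu)$ for $\mu\le1$.

With preconditioning, on the unit ball and for $M/\sqrt T\le\mu\le1$, the best uniform bound is $\tilde\Theta(M/\mu)$. For the upper bound, apply Theorem 3(a) and maximize over $V_T$. For the lower bound, apply Theorem 2 with $S=T$ and $V=cM/(\kappa\mu^2)$, where $c>0$ is small in terms of $k$ and $\kappa$ is defined in that theorem.

So in high dimension, this step yields $T^{9/25}/\mu$ for Shampoo, up to logarithms. This limits the online inequality used in the argument. It is not a lower bound for stochastic optimization itself.

## 3 SKETCH OF APPROACH

### 3.1 Intuition for the Lower Bound

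Visit $N$ coordinates in turn, giving each $n=T/N$ random signs. Let the hint be correct on finished coordinates and zero elsewhere. It says nothing about upcoming signs, so the regret on the unit ball is of order $\sqrt T$. Blocks of random signs are a standard device (e.g. Ben-David et al., 2009).

The hint is wrong on every unfinished coordinate. AdaGrad, however, gives the current coordinate weight about $\sqrt n$ and each future coordinate weight $1$. If $N\le\sqrt n$, all future errors together cost no more than the current one. This gives $N=T^{1/3}$.

Shampoo allows the construction to be nested. Visit rows in turn, and visit fresh columns within each row. The weight of the current column hides the remaining columns of its row. The weight of the current row then hides the remaining rows. For tensors, this becomes a tree whose level sizes obey (4).

### 3.2 Matching It

The natural learner regularizes by the hint errors accumulated so far. Its cost is $\sum_t\langle g_t,B_t^{-1}g_t\rangle$, where $B_t=I+\sum_{r<t}\alpha_rH_r$. This is large when gradients keep arriving in directions whose weight has only recently grown.

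With a fixed hint, the learner can add future regularization in advance, because it knows where that regularization will be centered. With moving hints, we instead count how often directions can become heavy. The difficulty is that eigenvectors rotate, so there is no fixed set of directions to count. We replace the time at which a direction becomes heavy by a matrix-valued distribution over times.

## 4 ALGORITHM AND ANALYSIS

Let $\mathfrak R_T(V,S)$ be the minimax expected regret on the unit ball, over instances with $V_T(\mathring u)\le V$ and at most $S$ stretches. Taking $S=T$ leaves the hints unrestricted. We begin with the consequence of our two theorems. It holds whether $v_t$ is revealed before or after $z_t$ is chosen.

**Corollary 1.** *For every $V\ge1$,*

$$\mathfrak R_T(V,1)=\tilde\Theta\big(\sqrt{\min\{T,V\}}\big),\qquad \mathfrak R_T(V,T)=\tilde\Theta\big(\sqrt{\min\{T,MV\}}\big).$$

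*For every integer $1\le S\le V$, we have $\mathfrak R_T(V,S)=\tilde\Theta\big(\sqrt{\min\{T,\ SV,\ MV\}}\big)$.*

*Proof.* Theorem 2 gives the lower bounds. Parts (a), (b) and (d) of Theorem 3 give the upper bounds $\tilde O(\sqrt{MV})$, $\tilde O(\sqrt{SV})$ and $\tilde O(\sqrt T)$. For (b), we use $S\le\sqrt{SV}$. $\square$

### 4.1 The Lower Bound

**Theorem 2.** *Let $W$ be the unit ball, let $V>0$, and let $S\ge1$ be an integer. Put $\kappa=\min\{(1-P)^{-1},\,1+\log T\}$, where $1/0=\infty$. Consider any randomized algorithm, which may see $v_t$ before choosing $z_t$. There are fixed sequences $g_t,v_t$ and a comparator $\mathring u$, with at most $S$ stretches and $V_T(\mathring u)\le V$, such that*

$$\mathbb E[R_T(\mathring u)]\ge\sqrt{\frac16\min\left\{T,\ \frac{V\min\{S,M\}}{2^k(k+1)\kappa}\right\}} .$$

*Proof.* **Parameters.** Order the modes so that $N_k=M$. For $0\le j\le k$, put $K_j=\min\{S,N_j,\dots,N_k\}$. Then

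$$1=K_0\le K_1\le\dots\le K_k=\min\{S,M\}\le T,$$

and $K_j\le d_j$ for $j\ge1$. We also have

$$K_j/K_{j-1}\le(T/K_j)^{p_j}.\tag{7}$$

Indeed, $K_{j-1}=\min\{N_{j-1},K_j\}$. If this minimum is $K_j$, then (7) is immediate. Otherwise, (7) follows from $K_j^{1+p_j}\le N_j^{1+p_j}\le N_{j-1}T^{p_j}$.

Define

$$b_j=\lfloor K_j/K_{j-1}\rfloor,\qquad N=b_1\cdots b_k,\qquad n=\lfloor T/N\rfloor,\qquad n_j=n\,b_{j+1}\cdots b_k .$$

Then $b_1\cdots b_j\le K_j$, and

$$2^{-k}\min\{S,M\}\le N\le\min\{S,M\},\qquad T/2\le nN\le T.$$

It follows that $n_j=nN/(b_1\cdots b_j)\ge T/(2K_j)$. By (7),

$$b_j\le(2n_j)^{p_j}.\tag{8}$$

**The instance.** Take a rooted tree of depth $k$ in which each node at depth $j-1$ has $b_j$ children. There are at most $d_j$ nodes at depth $j$, so we can assign them distinct standard basis vectors of $\mathbb R^{d_j}$. Number the leaves $1,\dots,N$ from left to right. Let $e_\ell$ be the tensor product of the vectors on the path to leaf $\ell$. These tensors are orthonormal.

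Divide the first $nN$ rounds into $N$ consecutive blocks of length $n$. In block $\ell$, let $g_t=\varepsilon_te_\ell$, with independent uniform signs $\varepsilon_t$. Let $Z_\ell$ be the sum of the signs in that block. For a scale $\rho\in(0,1]$ chosen below, and with $\operatorname{sign}(0)=1$, set

$$\mathring u=-\frac\rho{\sqrt N}\sum_{\ell=1}^N\operatorname{sign}(Z_\ell)e_\ell,\qquad v_t=-\frac\rho{\sqrt N}\sum_{\ell'<\ell}\operatorname{sign}(Z_{\ell'})e_{\ell'}\quad\text{in block }\ell .$$

In any remaining rounds, use $g_t=0$ and keep the last hint. All these points lie in $W$, and there are at most $N\le S$ stretches.

**The hint error.** Every $L_t^{(i)}$ is diagonal and independent of the signs. Fix a round $t$ in block $\ell$. Let $c_i\in\{1,\dots,n_i\}$ be the position of $t$ among the $n_i$ rounds belonging to its depth-$i$ node. The diagonal entry of $L_t^{(i)}$ is $c_i$ at that node and $1$ at every later node of the same depth. Therefore

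$$\|e_\ell\|_t^2=\prod_ic_i^{p_i},\qquad \alpha_t=\prod_ic_i^{-p_i}.$$

Consider a later leaf $\ell'$ whose path first differs from the path to $\ell$ at depth $j$. It has $\|e_{\ell'}\|_t^2=\prod_{i<j}c_i^{p_i}$, and there are at most $b_j\cdots b_k$ such leaves. The vector $v_t-\mathring u$ is supported on the leaves $\ell'\ge\ell$, so

$$\begin{aligned}
\alpha_t\|v_t-\mathring u\|_t^2
&\le\frac{\rho^2}N\left(1+\sum_{j=1}^k\prod_{i\ge j}\frac{b_i}{c_i^{p_i}}\right)\\
&\le\frac{(k+1)\rho^2}N\prod_{i=1}^k\left(\frac{2n_i}{c_i}\right)^{p_i}\\
&\le\frac{2(k+1)\rho^2}N\sum_{i=1}^k\frac{p_i}P\left(\frac{n_i}{c_i}\right)^P .
\end{aligned}$$

The second line uses (8) and $c_i\le n_i$. The third uses $2^P\le2$ and the weighted AM–GM inequality.

Over the $nN$ rounds, $c_i$ takes each value in $\{1,\dots,n_i\}$ equally often. The average of $(n_i/c_i)^P$ is at most $\int_0^1x^{-P}dx$, and also at most $\sum_{c\le n_i}1/c$. It is therefore at most $\kappa$. So for every choice of signs,

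$$V_T(\mathring u)\le2(k+1)\kappa\rho^2n .$$

Choose $\rho^2=\min\{1,\ V/(2(k+1)\kappa n)\}$. Then $V_T(\mathring u)\le V$.

**The regret.** The hints $v_1,\dots,v_t$ depend only on signs before round $t$. Hence $\mathbb E\langle g_t,z_t\rangle=0$. Hölder's inequality gives

$$\mathbb E|Z_\ell|\ge\frac{(\mathbb EZ_\ell^2)^{3/2}}{(\mathbb EZ_\ell^4)^{1/2}}\ge\sqrt{n/3}.$$

Consequently,

$$\mathbb E[R_T(\mathring u)]=\frac\rho{\sqrt N}\sum_\ell\mathbb E|Z_\ell|\ge\sqrt{\rho^2nN/3}.$$

Substituting $\rho$ and the lower bounds on $nN$ and $N$ gives the stated quantity. Some fixed sequence of signs attains at least this average. $\square$

### 4.2 The Upper Bound

**Theorem 3.** *There is a deterministic algorithm that sees $v_t$ only after choosing $z_t$ and satisfies all of the following, for every input and every $\mathring u\in W$. Here $S$ is the number of stretches, which the algorithm need not know.*

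*(a)* $R_T(\mathring u)\le\tilde O\big(\sqrt{M(1+V_T(\mathring u))}\big)$.

*(b)* $R_T(\mathring u)\le\tilde O\big(S+\sqrt{S\,V_T(\mathring u)}\big)$.

*(c)* $R_T(\mathring u)\le\tilde O\Big(1+\sqrt{\sum_t\|g_t\|_{t,\star}^2\|v_t-\mathring u\|_{T+1}^2}\Big)$.

*(d) The Euclidean bound (1).*

Each part comes from a different sequence of regularizers. A *schedule* is a rule that produces nonnegative quadratic functions $\psi_1,\dots,\psi_{T+1}$, with $\psi_t$ determined by the rounds before $t$. We require that $\psi_t$ has Hessian $2B_t\succeq2I$ and that

$$\psi_{t+1}(z)-\psi_t(z)\ge\langle g_t,z-v_t\rangle^2\quad\text{for all }z.\tag{9}$$

The *cost* of the schedule is $\Gamma=\sum_{t=1}^T\langle g_t,B_t^{-1}g_t\rangle$. Note that $\Gamma\le T$.

Algorithm 1 combines schedules using known ingredients. These are follow-the-regularized-leader with moving centers (McMahan & Streeter, 2010), the learning-rate grid of van Erven & Koolen (2016), and a Prod-style form of the multi-scale expert algorithm of Chen et al. (2021). The new work lies in choosing the schedules and bounding their costs.

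---

**Algorithm 1** Combining Schedules

**Input:** a finite set of schedules $\psi^\theta$ with positive prior probabilities $\pi_\theta$.

Let $\mathcal E=\{2^j:j\in\mathbb Z,\ |j|\le\lceil\log_2T\rceil\}$. Create an expert $i=(\theta,\eta)$ for each $\theta$ and each $\eta\in\mathcal E$. Set $\lambda_i=\min\{\eta,1\}/4$. Choose probabilities $w_{1,i}\propto\pi_\theta\lambda_i$.

**For** $t=1,\dots,T$:

1. Each expert computes $y_{t,i}=\arg\min_{z\in W}\ \langle g_{1:t-1},z\rangle+\eta\psi_t^\theta(z)$.
2. Play $z_t=\sum_iw_{t,i}y_{t,i}$. Receive $g_t$ and $v_t$.
3. Set $\ell_{t,i}=\langle g_t,y_{t,i}-v_t\rangle$ and $\tilde w_i=w_{t,i}(1-\lambda_i\ell_{t,i})$.
4. Set $w_{t+1,i}=\tilde w_ie^{-\lambda_i\nu}$, with $\nu\in\mathbb R$ chosen so that the weights sum to one.

---

Since $|\lambda_i\ell_{t,i}|\le1/2$, the weights stay positive and $\nu$ exists.

**Lemma 4.** *For each schedule $\theta$, let $\Lambda_\theta=\log(eT/\pi_\theta)$. For all $\mathring u\in W$, Algorithm 1 guarantees*

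$$R_T(\mathring u)\le O\left(\Lambda_\theta+\sqrt{\big(1+\psi_{T+1}^\theta(\mathring u)\big)\big(\Gamma_\theta+\Lambda_\theta\big)}\right).$$

*Proof.* Fix an expert $i=(\theta,\eta)$ and drop its indices where possible. Let $F_t(z)=\langle g_{1:t-1},z\rangle+\eta\psi_t(z)$. Take $z\in W$ and put $x=z-y_t$. Optimality of $y_t$ gives $F_t(z)\ge F_t(y_t)+\eta\langle x,B_tx\rangle$. Using (9) and $\langle x,B_tx\rangle\ge\langle g_t,x\rangle^2$, we get

$$\begin{aligned}
F_{t+1}(z)-F_t(y_t)-\langle g_t,y_t\rangle
&\ge\Big[\langle g_t,x\rangle+\tfrac\eta2\langle x,B_tx\rangle\Big]+\eta\Big[\tfrac12\langle g_t,x\rangle^2+\langle g_t,z-v_t\rangle^2\Big]\\
&\ge-\frac{\langle g_t,B_t^{-1}g_t\rangle}{2\eta}+\frac\eta3\ell_{t,i}^2 .
\end{aligned}$$

The last step uses $a^2/2+b^2\ge(b-a)^2/3$. Take $z=y_{t+1}$, the minimizer of $F_{t+1}$, and sum over $t$. Since $F_1\ge0$ and $F_{T+1}(y_{T+1})\le F_{T+1}(\mathring u)$,

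$$\sum_t\langle g_t,y_t-\mathring u\rangle\le\eta\psi_{T+1}(\mathring u)+\frac\Gamma{2\eta}-\frac\eta3\sum_t\ell_{t,i}^2 .\tag{10}$$

Next, let $\Phi(w)=\lambda_i^{-1}\log(1/w_i)+\sum_jw_j/\lambda_j$, which is nonnegative on probability vectors. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, step 3 gives

$$\Phi(\tilde w)-\Phi(w_t)\le\ell_{t,i}+\lambda_i\ell_{t,i}^2-\sum_jw_{t,j}\ell_{t,j}=\lambda_i\ell_{t,i}^2-\langle g_t,z_t-y_t\rangle .$$

Since $1-e^x\le-x$, step 4 gives

$$\Phi(w_{t+1})-\Phi(\tilde w)=\nu+\sum_jw_{t+1,j}\frac{1-e^{\lambda_j\nu}}{\lambda_j}\le0 .$$

Hence $\sum_t\langle g_t,z_t-y_t\rangle\le\Phi(w_1)+\lambda_i\sum_t\ell_{t,i}^2$.

At least half of the grid has $\eta\ge1$, so $\sum_jw_{1,j}/\lambda_j\le8$. Also, $1/w_{1,i}\le2T|\mathcal E|/\pi_\theta$ and $1/\lambda_i\le4(1+1/\eta)$. Add (10) and use $\lambda_i\le\eta/3$. With $A=1+\psi_{T+1}(\mathring u)$ and $C=\Gamma+\Lambda$, we obtain

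$$R_T(\mathring u)\le\eta A+O(C/\eta+\Lambda)\qquad\text{for every }\eta\in\mathcal E .$$

Let $\eta^\star=\sqrt{C/A}$. If $\eta^\star\in[1/T,T]$, use a grid point within a factor of two of it. If $\eta^\star<1/T$, then $\sqrt{AC}>T$, and the trivial bound $R_T\le2T$ suffices. If $\eta^\star>T$, use a grid point in $(T/2,T]$. Then $\eta A\le\sqrt{AC}$, and $C/\eta=O(\Lambda)$ because $\Gamma\le T$. $\square$

*Proof of Theorem 3.* We run Algorithm 1 on the schedules below, giving each of the four parts total prior $1/4$. Condition (9) will follow from $H_{t+1}\succeq H_t$ and the Cauchy–Schwarz inequality $\langle g_t,x\rangle^2\le\alpha_t\|x\|_t^2$.

**(a)** Take

$$\psi_t(z)=\|z\|^2+\sum_{r<t}\alpha_r\|z-v_r\|_r^2 .$$

Then $\psi_{T+1}(\mathring u)\le1+V_T(\mathring u)$ and $B_t=I+\sum_{r<t}\alpha_rH_r$. Theorem 5 in Appendix A gives $\Gamma=\tilde O(M)$. Apply Lemma 4.

**(b)** Here we guess the sum of $\alpha_t$ over each stretch and add that much regularization in advance. Let $\delta=T^{-2}$. For each $S'\in\{1,\dots,T\}$, create one schedule for every list

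$$(\tau_1,\dots,\tau_{S'})\in\{\delta,2\delta,\dots,(T^3+2)\delta\}^{S'}.$$

Give it prior $(4T)^{-1}(T^3+2)^{-S'}$, and put $\tau_j=0$ for $j>S'$. Let $I_j$ be the $j$th stretch and $v^{(j)}$ its hint. Define

$$\psi_t(z)=\|z\|^2+2\sum_{r<t}\alpha_r\|z-v_r\|_r^2+\sum_{j:\,\min I_j<t}\Big[\tau_j-\sum_{r\in I_j,\ r<t}\alpha_r\Big]_+\|z-v^{(j)}\|_t^2 .$$

From $t$ to $t+1$, the only coefficient in the last sum that can decrease is that of the stretch containing $t$. It decreases by at most $\alpha_t$. Thus $\psi_{t+1}(z)-\psi_t(z)\ge\alpha_t\|z-v_t\|_t^2$, which gives (9).

Consider a list of length $S$ with $\tau_j-\sum_{r\in I_j}\alpha_r\in[\delta,2\delta]$ for every $j$. It has $\Lambda=O(S\log T)$ and

$$\psi_{T+1}(\mathring u)\le1+2V_T(\mathring u)+8S\delta(T+1)\le13+2V_T(\mathring u).$$

The first round of each stretch contributes at most $1$ to $\Gamma$. For any other round $t$ of a stretch ending at $t'$, we have $B_t\succeq(\delta+\alpha_{t:t'})H_t$. That round contributes at most $\alpha_t/(\delta+\alpha_{t:t'})$. Applying (5) backwards in time on each stretch gives $\Gamma\le S(1+\log(1+T^3))$. Apply Lemma 4.

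**(c)** Take $\psi_t(z)=\|z\|^2+\sum_{r<t}\alpha_r\|z-v_r\|_t^2$. For $t\le T$, we have $B_t\succeq I$ and $B_t\succeq(T^{-1}+\alpha_{1:t-1})H_t$. Therefore

$$\langle g_t,B_t^{-1}g_t\rangle\le\min\left\{1,\frac{\alpha_t}{T^{-1}+\alpha_{1:t-1}}\right\}\le\frac{2\alpha_t}{T^{-1}+\alpha_{1:t}} .$$

By (5), $\Gamma\le2\log(1+T^2)$. Apply Lemma 4.

**(d)** Repeat (c) with $H_t$ replaced by $I$ and $\alpha_t$ by $\|g_t\|^2$. $\square$

## 5 DISCUSSION

The lower bound holds for every algorithm, so no better reduction or base learner can carry (1) over to the current norm. Its hints are ordinary ones: they are computed from past gradients and move closer to the comparator at every change. Nor would a larger additive term help. When $V\ge T/M$ and $P<1$, the regret is already of order $\sqrt T$, with a constant depending on $k$ and $P$.

The obstacle is that the current norm is lenient about directions that will matter later. A moving hint can be wrong in such a direction, and then correct itself just after that direction's gradients have passed. A fixed hint keeps paying for its error, and the final norm charges for it retroactively. These are parts (b) and (c) of Theorem 3. The full-matrix bound discussed in [PO] carries an explicit dimension factor, and our lower bound does not contradict it.

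Our upper bounds concern attainable regret. We have not optimized their logarithmic factors or their computation, and part (b) uses exponentially many schedules. It remains open whether part (a) can be attained with Shampoo's time and memory per round. We also do not treat exponents with $P>1$, or exponential moving averages, whose norms need not increase.

## REFERENCES

[PO] *Primal Optimism in Online Optimization.* Manuscript.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.

A. Cutkosky. Better full-matrix regret via parameter-free online learning. NeurIPS, 2020.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

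V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

R. Jiang, Z. Mhammedi, M. Mohri, and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.

T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. NeurIPS, 2016.

Z. Zhang, A. Cutkosky, and I. Ch. Paschalidis. PDE-based optimal strategy for unconstrained online learning. ICML, 2022.

## A APPENDIX: A POTENTIAL BOUND FOR KRONECKER PRECONDITIONERS

The following inequality completes the proof of Theorem 3(a). It does not assume that matrices from different rounds commute.

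**Theorem 5.** *Let $B_t=I+\sum_{r<t}\alpha_rH_r$. Then*

$$\sum_{t=1}^T\langle g_t,B_t^{-1}g_t\rangle\le8^{k+1}\,k!\,(1+\log_2T)^{2k}\log(1+T)\cdot M .$$

*Proof.* **Step 1: Separate the spectral levels.** For $t\le T$, the eigenvalues of $L_t^{(i)}$ lie in $[1,T]$. Let $\mathcal L$ be the set of powers of two in $[1,T]$. For $a\in\mathcal L^k$, define

$$g_t^a=\Big(\bigotimes_i\mathbf 1_{[a_i,2a_i)}\big(L_t^{(i)}\big)\Big)g_t ,$$

where $\mathbf 1_J(L)$ is the spectral projection of $L$ for the interval $J$. Since $g_t=\sum_ag_t^a$,

$$\langle g_t,B_t^{-1}g_t\rangle\le|\mathcal L|^k\sum_a\langle g_t^a,B_t^{-1}g_t^a\rangle .\tag{11}$$

Fix $a$ until the end of the proof. Write $h_i=a_i^{p_i}\ge1$ and $m_t=\|g_t^a\|^2\le1$. The vector $g_t^a$ is the projection of $g_t$ onto an invariant subspace of $H_t$. On this subspace, $H_t$ has eigenvalues at most $2^P\prod_ih_i$. Thus

$$2\alpha_t\ge m_t\Big/\prod_ih_i .\tag{12}$$

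**Step 2: Distribute the growth over time.** Define

$$\Pi_0^{(i)}=0,\qquad \Pi_t^{(i)}=I-a_i\big(L_t^{(i)}+a_iI\big)^{-1},\qquad E_t^{(i)}=\Pi_t^{(i)}-\Pi_{t-1}^{(i)} .$$

Matrix inversion reverses order, so $E_t^{(i)}\succeq0$. Also $0\preceq\Pi_t^{(i)}\preceq I$. We claim that

$$\sum_{t=1}^T\|E_t^{(i)}\|_{\rm op}\le2\min\{d_i,\ T/a_i\}.\tag{13}$$

The sum is at most $\operatorname{tr}\Pi_T^{(i)}\le d_i$. It is also at most $1+\operatorname{tr}(\Pi_T^{(i)}-\Pi_1^{(i)})$. The function $x/(x+a_i)$ is $(1/a_i)$-Lipschitz on $[0,\infty)$, and $L_1^{(i)}=I$. So this last trace is at most $\operatorname{tr}(L_T^{(i)}-I)/a_i\le T/a_i$. Since $a_i\le T$, (13) follows.

For $s\in[t]^k$, where $[t]=\{1,\dots,t\}$, let $E_s=\bigotimes_iE_{s_i}^{(i)}$. Then

$$\sum_{s\in[t]^k}E_s=\bigotimes_i\Pi_t^{(i)}=:\Pi_t\preceq I.$$

**Step 3: Reduce to scalar weights.** For $x\ge1$, we have $x^{p_i}\ge1$ and

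$$\frac x{x+a_i}\le\min\{1,x/a_i\}\le(x/a_i)^{p_i}.$$

Hence, for $r\le t$,

$$2\big(L_r^{(i)}\big)^{p_i}\succeq h_i\Pi_r^{(i)}+I\succeq h_i\sum_{\sigma\le r}E_\sigma^{(i)}+\sum_{r<\sigma\le t}E_\sigma^{(i)} .$$

Taking the tensor product over $i$ gives

$$2^kH_r\succeq\sum_{s\in[t]^k}\Big(\prod_{i:\,s_i\le r}h_i\Big)E_s.$$

Combine this with (12) and $I\succeq\Pi_t$:

$$2^{k+1}B_t\succeq\sum_{s\in[t]^k}\omega_t(s)E_s,\qquad \omega_t(s):=1+\sum_{r<t}m_r\prod_{i:\,s_i>r}h_i^{-1}.\tag{14}$$

Let $x_t=\Pi_t^{-1}g_t^a$ and $\xi_t(s)=\langle x_t,E_sx_t\rangle\ge0$. On the invariant subspace containing $g_t^a$, the eigenvalues of $\Pi_t$ are at least $2^{-k}$. So $\|x_t\|^2\le4^km_t$. Summing over all indices of $s$, or over all but the $j$th, gives

$$\sum_{s\in[t]^k}\xi_t(s)\le4^km_t,\qquad\sum_{s\in[t]^k:\ s_j=\sigma}\xi_t(s)\le4^km_t\|E_\sigma^{(j)}\|_{\rm op}.\tag{15}$$

For any tensor $y$, Cauchy–Schwarz gives

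$$\langle g_t^a,y\rangle^2=\Big(\sum_s\langle x_t,E_sy\rangle\Big)^2\le\Big(\sum_s\frac{\xi_t(s)}{\omega_t(s)}\Big)\Big(\sum_s\omega_t(s)\langle y,E_sy\rangle\Big).$$

Take $y=B_t^{-1}g_t^a$ and apply (14):

$$\langle g_t^a,B_t^{-1}g_t^a\rangle\le2^{k+1}\sum_{s\in[t]^k}\frac{\xi_t(s)}{\omega_t(s)} .\tag{16}$$

**Step 4: Order the times.** Every tuple $s$ is nondecreasing under at least one of the $k!$ orderings of the modes. Fix an ordering, relabel the modes accordingly, and set

$$X=\sum_{t=1}^T\ \sum_{1\le s_1\le\dots\le s_k\le t}\frac{\xi_t(s)}{\omega_t(s)},\qquad q_j=\prod_{i>j}h_i\quad(0\le j\le k).$$

For such a tuple, $r\ge s_j$ implies $\{i:s_i>r\}\subseteq\{j+1,\dots,k\}$. With the convention $s_0=1$, it follows that

$$\omega_t(s)\ge1+m_{s_j:t-1}/q_j\qquad(0\le j\le k).$$

Since $m_t\le1\le q_j$, inequality (5) gives, for every $\sigma\ge1$,

$$\sum_{t=\sigma}^T\frac{m_t}{1+m_{\sigma:t-1}/q_j}\le2q_j\sum_{t=\sigma}^T\frac{m_t}{q_j+m_{\sigma:t}}\le2q_j\log(1+T).$$

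Put $Y=X/(4^{k+1}\log(1+T))$. For $j=0$, apply the first part of (15). For $j\ge1$, group the tuples by $s_j=\sigma$, apply the second part of (15), and then sum over $\sigma$ using (13). We obtain

$$Y\le q_0,\qquad Y\le d_jq_j,\qquad Y\le Tq_j/a_j\qquad(1\le j\le k).\tag{17}$$

**Step 5: Recover the recursion.** We show by induction that $Y\le N_jq_j$, where $N_j$ is given by (4) for the present ordering. The case $j=0$ is in (17).

Suppose $Y\le N_{j-1}q_{j-1}=N_{j-1}a_j^{p_j}q_j$. Multiply this by the $p_j$th power of $Y\le Tq_j/a_j$ to get

$$Y^{1+p_j}\le N_{j-1}T^{p_j}q_j^{1+p_j}.$$

Together with $Y\le d_jq_j$, this gives $Y\le N_jq_j$. Since $q_k=1$, we conclude that $Y\le N_k\le M$.

Summing over the $k!$ orderings in (16) yields

$$\sum_{t=1}^T\langle g_t^a,B_t^{-1}g_t^a\rangle\le8^{k+1}k!\log(1+T)\,M.$$

There are $|\mathcal L|^k$ choices of $a$, and $|\mathcal L|\le1+\log_2T$. Substituting into (11) proves the theorem. $\square$
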